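# Sharp-order maximum bias bounds for projection based location estimators at stable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo, Cui and Young showed that the maximum bias of the projection median grows like $d^{1/\alpha-1/2}$ at $\alpha$-symmetric distributions in $\mathbb R^d$. We determine how much of this growth can be removed by any method that works from approximate knowledge of projections. The model has independent symmetric $\alpha$-stable coordinates, $1\le\alpha<2$, possibly multiplied by a common random scale $R$ with $E(1/R)<\infty$. Suppose that every $k$-dimensional projection of the $\varepsilon$-contaminated distribution is known to accuracy $\eta\le\varepsilon$ in total variation. For every $\varepsilon<1/2$, the worst-case bias of any translation equivariant estimator is at least of order

$$\varepsilon\,\max\Big\{1,\ \frac{d}{L(k+L)}\Big\}^{1/\alpha-1/2},\qquad L=1+\log(\varepsilon/\eta).$$

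An affine equivariant estimator attains this order when $\varepsilon$ is bounded away from $1/3$ from below and $\eta$ is less than a constant. The constants do not depend on $d$ or $k$. In particular, a dimension-free bias from univariate projections requires an accuracy that is exponentially small in $\sqrt d$.

*Key words and phrases.* Maximum bias, projection median, projection pursuit, $\alpha$-symmetric distribution, minimax lower bound, half-space distance.

## 1. Introduction

The half-space median and the projection median are computed from the univariate projections of a distribution. At spherical models their maximum biases do not depend on the dimension [Chen and Tyler (2002), Adrover and Yohai (2002)]. This is no longer so for independent heavy-tailed coordinates. Chen and Tyler (2002) found growth of order $\sqrt d$ for the half-space median at i.i.d. Cauchy marginals. Zuo, Cui and Young (2004) (ZCY04) computed the maximum bias of the projection median at $\alpha$-symmetric distributions, $1\le\alpha\le2$, and found it proportional to $d^{1/\alpha-1/2}$. The same factor appears in the finite sample bound of Bočinec and Nagy (2025) for the Euclidean error of the half-space median.

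The model does not force this growth. The minimum total variation distance functional is within a dimension-free factor of the least possible bias [He and Simpson (1993)]. For symmetric product distributions with known axes, Novikov, Steurer and Tiegel (2023) give efficient algorithms with dimension-free contamination error. One may therefore ask whether the growth is a defect of two particular medians or of projection pursuit itself. Could it be removed by better univariate summaries, a better way of combining them, or projections onto subspaces of higher dimension?

Exact knowledge of all projections determines the distribution, so the question has to involve accuracy. We let the estimator use all $k$-dimensional projections, each with an error of at most $\eta$. For stable coordinates with $1\le\alpha<2$ and their scale mixtures, we obtain the following results.

(a) We construct two contaminated distributions whose centers are far apart and whose $k$-dimensional projections are all within $\eta$ of each other. This gives the lower bound in the abstract for all $0<\eta\le\varepsilon<1/2$.

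(b) We give an affine equivariant estimator that attains the bound up to a constant factor, for $\varepsilon\le\varepsilon_0<1/3$ and small $\eta$. For $k=1$, half-space probabilities suffice.

(c) For estimators that use only the exact projected medians and one projected scale, we show that the whole factor $d^{1/\alpha-1/2}$ is unavoidable.

To our knowledge, the earlier lower bounds exhibiting this growth concern individual estimators, and the trade-off in (a) and (b) is new. Aden-Ali et al. (2026) show that a particular projection based median-of-means estimator is suboptimal in $\ell_p$ norms. Niles-Weed and Shkrob (2026) construct measures with very close projections in order to compare Wasserstein distances with their sliced versions.

Several ideas are borrowed. The reduction to two indistinguishable contaminations is that of Huber (1964) and He and Simpson (1993). Choosing the contamination to defeat a class of approximately known expectations is the approach of statistical query lower bounds [Diakonikolas, Kane and Stewart (2017)], although we do not limit the number of queries. Our estimator is a variant of the minimum distance functionals of Donoho and Liu (1988) and Zhu, Jiao and Steinhardt (2020). Its analysis uses bounded coordinatewise transformations, as do Novikov, Steurer and Tiegel (2023). The combination of Lewis's lemma with the Brascamp–Lieb inequality comes from Ball (1991).

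Section 2 introduces the model and the bias measure. Section 3 contains the lower bounds and Section 4 the matching estimator. Section 5 compares the bounds with the two medians and draws consequences for samples. Proofs are in Appendix A.

## 2. Definitions and notation

Fix $1\le\alpha<2$ and put $\beta=1/\alpha-1/2$. Let $S=(S_1,\dots,S_d)'$ have independent coordinates with characteristic function $\exp(-|t|^\alpha)$. Let $R>0$ be independent of $S$, with

$$r=E(1/R)<\infty .$$

Throughout, $F$ is the distribution of $X=RS$. It is $\alpha$-symmetric: $u'X\stackrel d=\|u\|_\alpha Z$, where $Z=RS_1$. The density $h$ of $Z$ is positive and continuous, and $h(0)=r\Gamma(1+1/\alpha)/\pi$. The i.i.d. Cauchy model is the case $\alpha=1$, $R=1$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)'$, and $F^\theta$ for the distribution of $X+\theta$. For a finite signed measure $\nu$ on $\mathbb R^d$, let $\|\nu\|_{\rm TV}=|\nu|(\mathbb R^d)$. Let $\check\nu$ be the image of $\nu$ under $x\mapsto-x$, and $\nu_U$ its image under $x\mapsto U'x$.

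With $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$, the ordinary maximum bias of a location functional $T$ is

$$B(\varepsilon;T,F)=\sup_G\|T(F(\varepsilon,G))-T(F)\|.$$

For distributions $H$ and $H'$ on $\mathbb R^d$, define

$$\Delta_k(H,H')=\tfrac12\sup_{U\in\mathbb R^{d\times k}}\|H_U-H'_U\|_{\rm TV},\qquad 1\le k\le d,$$

and let $\Delta_0(H,H')$ be the supremum of $|H(J)-H'(J)|$ over half-spaces $J$. These distances are affine invariant and $\Delta_0\le\Delta_1\le\dots\le\Delta_d$. The *maximum bias at accuracy* $\eta$ is

$$B_{k,\eta}(\varepsilon;T,F)=\sup\big\{\|T(H)-T(F)\|:\ \Delta_k(H,F(\varepsilon,G))\le\eta\ \text{ for some }G\big\}.$$

For $k=0$, this is the quantity controlled when an estimator is analyzed through uniform convergence over half-spaces, as in Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2020). For $0<\eta\le\varepsilon$, put

$$L=1+\log(\varepsilon/\eta),\qquad D=\max\Big\{1,\frac d{L(k+L)}\Big\}. \tag{2.1}$$

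The projection median PM minimizes over $x$ the outlyingness

$$O(x,H)=\sup_{\|u\|=1}\frac{u'x-\mathrm{Med}(H_u)}{\mathrm{MAD}(H_u)}.$$

The half-space median is denoted by HM. Finally, $d_1(\varepsilon)$ is defined by $P(Z\le d_1(\varepsilon))=1/(2(1-\varepsilon))$.

## 3. Lower bounds

The main construction hides a large shift from all $k$-dimensional projections at once.

**THEOREM 3.1.** *There is $c_\alpha>0$, depending only on $\alpha$, such that the following hold for all $d\ge1$, $0\le k\le d$ and $0<\eta\le\varepsilon<1/2$.*

(i) *There are $\theta\in\mathbb R^d$ and a distribution $G$ such that*

$$H=(1-\varepsilon)F^\theta+\varepsilon G\qquad\text{and}\qquad\check H=(1-\varepsilon)F^{-\theta}+\varepsilon\check G$$

*satisfy $\Delta_k(H,\check H)\le\eta$, while $\|\theta\|\ge c_\alpha\varepsilon D^\beta/r$.*

(ii) *Every translation equivariant functional $T$ satisfies*

$$B_{k,\eta}(\varepsilon;T,F)\ge c_\alpha\,\varepsilon D^\beta/r .$$

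Part (i) applies to any procedure that obtains expectations of $[0,1]$-valued functions of $k$ linear forms with errors of up to $\eta$. However many expectations it asks for, the same answers are valid for both centers.

The theorem also bounds the ordinary maximum bias of functionals that depend stably on the projections.

**COROLLARY 3.1.** *Let $0<\varepsilon<1/2$ and let $T$ be translation equivariant. Suppose that, for some $M>0$, $\|T(H)-T(H')\|\le M\Delta_k(H,H')$ whenever $H$ and $H'$ are $\varepsilon$-contaminations of shifts of $F$. Then*

$$B(\varepsilon;T,F)\ge\frac{c_\alpha\varepsilon}{2r}\max\Big\{1,\frac d{L_M(k+L_M)}\Big\}^\beta,\qquad L_M=1+\log^+(Mr/c_\alpha).$$

Thus, for bounded $k$, a dimension-free bias forces $M\ge\exp(c\sqrt d)$ for some $c>0$ and all large $d$.

For the summaries used in projection depth, no stability assumption is needed. Let $\sigma$ be any univariate scale functional that is unchanged by reflection.

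**THEOREM 3.2.** *Let $T$ be translation equivariant, and suppose that $T(H)$ depends only on the map $u\mapsto(\mathrm{Med}(H_u),\sigma(H_u))$. Then*

$$B(\varepsilon;T,F)\ge d^\beta d_1(\varepsilon),\qquad 0<\varepsilon<1/2 .$$

This covers every translation equivariant estimator computed from the median based projection depth function alone. Since $d_1(\varepsilon)/\varepsilon\to1/(2h(0))$ as $\varepsilon\to0$, the contamination sensitivity $d^\beta/h(0)$ of PM [ZCY04, Theorem 4.3] can be improved within this class by a factor of at most two. For $\alpha=1$, the coordinatewise median attains the bound, because each of its coordinates has bias at most $d_1(\varepsilon)$.

## 4. An affine equivariant estimator attaining the bound

Fix $k$ and $\eta>0$. For $t\in\mathbb R^d$, let $e(t,H)$ be the infimum of the numbers $\varepsilon'\in[0,1]$ such that

$$\Delta_k\big(H,(1-\varepsilon')F'+\varepsilon'G'\big)\le\eta$$

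for some distribution $F'$ that is centrally symmetric about $t$ and some distribution $G'$. This is the amount of contamination needed to make $t$ a center of symmetry, up to accuracy $\eta$. The set

$$\mathcal C(H)=\Big\{t:\ e(t,H)\le\inf_s e(s,H)+\eta\Big\}$$

is nonempty. If it is bounded, let $T_{k,\eta}(H)$ be the centroid of its closed convex hull, taken within its affine hull. Otherwise let $T_{k,\eta}(H)=\mathrm{HM}(H)$. This functional is affine equivariant. Its definition does not involve $\varepsilon$, $\alpha$, the distribution of $R$ or the coordinate axes.

**THEOREM 4.1.** *Let $0<\varepsilon_0<1/3$. There are $\eta_0>0$ and $C<\infty$, depending only on $\varepsilon_0$, $\alpha$ and the distribution of $R$, such that*

$$B_{k,\eta}(\varepsilon;T_{k,\eta},F)\le C\varepsilon D^\beta$$

*for all $d\ge1$, $0\le k\le d$ and $0<\eta\le\varepsilon\le\varepsilon_0$ with $\eta\le\eta_0$.*

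In this range, Theorems 3.1 and 4.1 give

$$\inf_T B_{k,\eta}(\varepsilon;T,F)\asymp\varepsilon\max\Big\{1,\frac d{L(k+L)}\Big\}^{1/\alpha-1/2}. \tag{4.1}$$

The infimum may be taken over translation equivariant or over affine equivariant functionals. The orders for $k=0$ and $k=1$ coincide. Hence knowing the univariate projections in total variation is no better, up to a constant factor, than knowing their distribution functions to the same accuracy.

## 5. Comparison and consequences

### 5.1. The two medians

Inaccuracy in the projections does not raise the order of the known bias bounds for PM and HM.

**PROPOSITION 5.1.** *There are $\varepsilon_1>0$ and $C$, depending only on the distribution of $Z$, such that $B_{k,\eta}(\varepsilon;T,F)\le C\varepsilon d^\beta$ for $T=\mathrm{PM}$ and $T=\mathrm{HM}$, all $0\le k\le d$, and $0<\eta\le\varepsilon\le\varepsilon_1$.*

Combine this with Theorem 3.2 and (4.1). For small $\varepsilon$, the bias of PM exceeds the optimum by a factor of exact order $\min\{d,L(k+L)\}^\beta$. This factor is bounded when $k$ and $\varepsilon/\eta$ are bounded. It is at most a power of $\log d$ when $k$ is bounded and $\varepsilon/\eta$ is polynomial in $d$. Table 1 gives the Cauchy case.

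**TABLE 1.** *Order of the least $B_{k,\eta}/\varepsilon$ at i.i.d. Cauchy marginals, in the range of Theorem 4.1 ($c>0$ fixed)*

| Projection dimension $k$ | $\varepsilon/\eta$ | Order |
|---|---|---|
| bounded | bounded | $\sqrt d$ |
| bounded | $d^c$ | $\sqrt d/\log d$ |
| $1\le k\le d$ | bounded | $\sqrt{d/k}$ |
| $\log d\le k\le d/\log d$ | $d^c$ | $\sqrt{d/(k\log d)}$ |
| any | at least $e^{c\sqrt d}$ | $1$ |

### 5.2. Samples

Let $H_n$ be the empirical distribution of $n$ independent observations from $F(\varepsilon,G)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-\delta$,

$$\Delta_0(H_n,F(\varepsilon,G))\le\eta_n=C_0\sqrt{(d+\log(1/\delta))/n},$$

where $C_0$ is an absolute constant. If $\varepsilon\le\varepsilon_0<1/3$ and $\eta_n\le\min\{\varepsilon,\eta_0\}$, then on this event Theorem 4.1 gives

$$\|T_{0,\eta_n}(H_n)\|\le C\varepsilon\max\big\{1,\ d/\log^2(e\varepsilon/\eta_n)\big\}^\beta .$$

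The corresponding bound of Bočinec and Nagy (2025) for HM has order $\varepsilon d^\beta$, however large $n$ is.

If only a projection of each observation is recorded, the lower bound holds for all estimators.

**COROLLARY 5.1.** *Let $1\le k\le d$ and $0<\varepsilon<1/2$, and let $X_1,\dots,X_n$ be i.i.d. from $(1-\varepsilon)F^\theta+\varepsilon G$. Suppose that only $U_1'X_1,\dots,U_n'X_n$ are observed, where each $U_i\in\mathbb R^{d\times k}$ may depend on the earlier observations and on independent randomization. Define $D$ by (2.1) with $\eta=\min\{\varepsilon,1/(2n)\}$. For every such design and every estimator $\hat\theta$, there are $\theta$ and $G$ with*

$$P\big(\|\hat\theta-\theta\|\ge c_\alpha\varepsilon D^\beta/r\big)\ge1/4 .$$

### 5.3. Conclusion

At these models, the growth found in ZCY04 is a property of low-dimensional projections. At polynomial accuracy, no use of univariate projections removes more than a power of $\log d$ from it. This does not restrict methods that use the full observations in other ways, such as that of Novikov, Steurer and Tiegel (2023). We have not determined the best constant in (4.1), proved a matching upper bound for $\varepsilon\ge1/3$, or given an efficient algorithm for $T_{k,\eta}$.

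## APPENDIX A

**Proofs and auxiliary lemmas.**

Let $A$ be the positive $(\alpha/2)$-stable variable with $E\exp(-A\xi^2/2)=\exp(-|\xi|^\alpha)$. Its tail is asymptotic to a positive multiple of $a^{-\alpha/2}$ [Feller (1971), Section XIII.6]. Hence there is $C_1\ge1$ such that

$$P(A>a)\le C_1a^{-\alpha/2}\quad(a>0),\qquad P(A>a)\ge C_1^{-1}a^{-\alpha/2}\quad(a\ge1). \tag{A.1}$$

Also $EA^{-1}=\int_0^\infty Ee^{-sA}\,ds<\infty$.

Let $A_1,\dots,A_d$ be independent copies of $A$, and let $f_A$ be the density of $N(0,\mathrm{diag}(A_1,\dots,A_d))$. Then $S$ has density $Ef_A$, and for every $w\in\mathbb R^d$,

$$\|w'\nabla f_A\|_1\le\Big(\sum_jw_j^2/A_j\Big)^{1/2}. \tag{A.2}$$

Integrating along a segment and averaging over the $A_j$ and $R$ gives, in every dimension,

$$\|F^w-F\|_{\rm TV}\le C_F\|w\|,\qquad C_F=r\,(EA^{-1})^{1/2}. \tag{A.3}$$

### Proof of Theorem 3.1

In this part, constants depend only on $\alpha$. We split the direction $\mathbf 1$ into two random directions that depend on the variances $A_j$. The first involves only coordinates with large variance, so a shift along it costs little in total variation. The second has a small Mahalanobis length in every $k$-dimensional projection. Its effect on the projections can therefore be reproduced very accurately by a signed mixture of shifts with small total mass.

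For $a\ge1$, put

$$p=P(A>a),\qquad b=\frac1{6(1+C_1)},\qquad\lambda=bp\sqrt a,\qquad V=\frac{I(A>a)}p,\qquad W=\lambda(1-V).$$

Let $V_j$ and $W_j$ be the corresponding functions of $A_j$.

**LEMMA A.1.** *For all $a\ge1$ and $\xi\in\mathbb R$,*

$$E\exp(W\xi-A\xi^2/2)\le\exp(-|\xi|^\alpha/2).$$

**PROOF.** Put $\zeta=\sqrt a\,\xi$, $\varphi=\exp(-|\xi|^\alpha)$ and $m=E(e^{-A\xi^2/2}\mid A>a)$. The expectation in the lemma equals

$$e^{bp\zeta}\big[\varphi+p(e^{-b\zeta}-1)m\big]. \tag{A.4}$$

By (A.1), $p|\zeta|^\alpha\le C_1|\xi|^\alpha$. We also use the fact that conditioning on $A>a$ cannot increase the mean of a decreasing function of $A$.

Suppose that $|\zeta|\le1$. Then $|\xi|\le1$, so $\varphi\ge1/e$. Moreover,

$$0\le p(\varphi-m)\le p(1-m)\le1-\varphi\le|\xi|^\alpha .$$

Since $e^{-x}-1\le-x+x^2$ for $|x|\le1$,

$$p(e^{-b\zeta}-1)m\le-bp\zeta m+b^2p\zeta^2\le-bp\zeta\varphi+b(1+C_1)|\xi|^\alpha .$$

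Hence (A.4) is at most $\varphi\exp\{3b(1+C_1)|\xi|^\alpha\}=\exp(-|\xi|^\alpha/2)$.

Suppose that $|\zeta|>1$. On $\{A>a\}$ we have $A\xi^2/2\ge b\zeta^2+(1-2b)A\xi^2/2$, so

$$m\le e^{-b\zeta^2}\exp\{-(1-2b)^{\alpha/2}|\xi|^\alpha\}\le e^{-b\zeta^2}\varphi\, e^{2b|\xi|^\alpha}.$$

Also $e^{-b\zeta}-1\le b|\zeta|e^{b\zeta^2}$. Thus (A.4) is at most $\varphi\exp\{2b|\xi|^\alpha+2bp|\zeta|\}$. Because $\alpha\ge1$, we have $p|\zeta|\le p|\zeta|^\alpha\le C_1|\xi|^\alpha$, and the bound follows. □

**LEMMA A.2.** *Let $U\in\mathbb R^{d\times k}$ have rank $k$ and rows $u_1',\dots,u_d'$. Put*

$$v=\sum_jW_ju_j,\qquad\Sigma=\sum_jA_ju_ju_j',\qquad Q=v'\Sigma^{-1}v .$$

*Then $Ee^{Q/6}\le e^{C_2k}$, where $C_2>0$ depends only on $\alpha$.*

**PROOF.** Discard the zero rows. The variable $Q$ is unchanged when $U$ is multiplied on the right by an invertible matrix. By the lemma of Lewis (1978), that matrix can be chosen so that

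$$\sum_jc_je_je_j'=I_k,\qquad\text{where } c_j=\|u_j\|^\alpha,\quad e_j=u_j/\|u_j\| .$$

In particular, $\sum_jc_j=k$. For such a decomposition of the identity, the geometric Brascamp–Lieb inequality [Ball (1989)] states that

$$\int_{\mathbb R^k}\prod_jq(e_j't)^{c_j}\,dt\le\Big(\int_{\mathbb R}q\Big)^k$$

for every integrable $q\ge0$. Put

$$J=(2\pi)^{-k/2}\int_{\mathbb R^k}\exp(v't-t'\Sigma t/2)\,dt=(\det\Sigma)^{-1/2}e^{Q/2}.$$

Independence, Lemma A.1 and the choice $q(s)=\exp(-|s|^\alpha/2)$ give

$$EJ\le(2\pi)^{-k/2}\int_{\mathbb R^k}\exp\Big(-\tfrac12\sum_j|u_j't|^\alpha\Big)dt\le C^k .$$

By Sylvester's determinant identity and Hadamard's inequality,

$$\det\Sigma\le\det(I_k+\Sigma)\le\prod_j(1+A_j\|u_j\|^2).$$

For $y>0$, (A.1) gives

$$E(1+Ay^2)^{1/4}-1\le\frac{C_1y^\alpha}4\int_0^\infty(1+s)^{-3/4}s^{-\alpha/2}\,ds=Cy^\alpha,$$

where the integral converges because $1\le\alpha<2$. Hence $E(\det\Sigma)^{1/4}\le\exp(C\sum_jc_j)=e^{Ck}$. Finally, $e^{Q/6}=J^{1/3}\{(\det\Sigma)^{1/4}\}^{2/3}$, and Hölder's inequality completes the proof. □

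We identify integrable functions with the signed measures of which they are densities.

**LEMMA A.3.** *Let $1\le k\le d$, $L\ge1$ and $D=\max\{1,d/(L(k+L))\}$. The function $g=-E(\mathbf 1'\nabla f_A)$ is a sum $g_1+g_2$ of integrable functions with*

$$\|g_1\|_1\le C_3\sqrt d\,D^{-\beta},\qquad\sup_{U\in\mathbb R^{d\times k}}\|(g_2)_U\|_{\rm TV}\le C_3\sqrt d\,D^{-\beta}e^{-L}.$$

**PROOF.** If $D=1$, take $g_2=0$ and use (A.2). Suppose that $D>1$, and choose $a=D^{2/\alpha}$. By (A.1), $p\asymp1/D$ and $\lambda\asymp D^{1/\alpha-1}$. Put

$$Q_0=12(C_2k+L),\qquad\Omega=2\sqrt{LQ_0}.$$

Then $\Omega\le C\sqrt{d/D}$, and therefore

$$\Omega/\lambda\le C\sqrt d\,D^{-\beta}. \tag{A.5}$$

We use the measure from the interpolation proof of Bernstein's inequality [Boas (1954), Chapter 11]:

$$\Lambda=\frac{4\Omega}{\pi^2}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\,(\delta_{z_n}-\delta_{-z_n}),\qquad z_n=\frac{(2n+1)\pi}{2\Omega}.$$

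It satisfies $\|\Lambda\|_{\rm TV}=\Omega$ and $\int e^{i\omega z}\Lambda(dz)=i\,\mathrm{tri}(\omega)$. Here tri is the triangular wave of period $4\Omega$, which is 1-Lipschitz and equals $\omega$ on $[-\Omega,\Omega]$.

Write $\mathbf V=(V_j)$ and $\mathbf W=(W_j)$, so that $\mathbf 1=\mathbf V+\mathbf W/\lambda$. Define

$$g_1=-E(\mathbf V'\nabla f_A)+\frac1\lambda E\int f_A(\cdot-z\mathbf W)\,\Lambda(dz),$$

$$g_2=\frac1\lambda E\Big[-\mathbf W'\nabla f_A-\int f_A(\cdot-z\mathbf W)\,\Lambda(dz)\Big].$$

Then $g=g_1+g_2$. Since $E(V^2/A)\le1/(pa)$, (A.2) and (A.5) give

$$\|g_1\|_1\le\sqrt{d/(pa)}+\Omega/\lambda\le C\sqrt d\,D^{-\beta}.$$

To bound $(g_2)_U$, we may assume that $U$ has rank $k$, because taking a further linear image cannot increase total variation. Given the $A_j$, the image of $f_A(\cdot-z\mathbf W)$ is $N(zv,\Sigma)$, in the notation of Lemma A.2. The image of $-\mathbf W'\nabla f_A$ is its derivative at $z=0$. An invertible linear map turns $N(zv,\Sigma)$ into $N(z\sqrt Q,1)\otimes N(0,I_{k-1})$. Consequently, with $\phi$ the standard normal density,

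$$\lambda\|(g_2)_U\|_{\rm TV}\le E\big\|q_{\sqrt Q}\big\|_1,\qquad q_s=-s\phi'-\int\phi(\cdot-zs)\,\Lambda(dz).$$

We have $q_0=0$. For $s>0$, the Fourier transform of $q_s$ is

$$\hat q_s(t)=i\{st-\mathrm{tri}(st)\}e^{-t^2/2}.$$

The expression in braces is $2s$-Lipschitz and vanishes for $|t|\le\Omega/s$. Hence $|\hat q_s|$ and, almost everywhere, $|\hat q_s'|$ are at most $2s\,e^{-\Omega^2/(4s^2)}(1+t^2)e^{-t^2/4}$. The Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's theorem give

$$\|q_s\|_1\le\|\hat q_s\|_2+\|\hat q_s'\|_2\le Cs\,e^{-\Omega^2/(4s^2)}.$$

Take $s=\sqrt Q$. On $\{Q\le Q_0\}$, this bound is at most $C\sqrt{Q_0}\,e^{-L}$. For the complementary event, use $\sqrt Q\le2e^{Q/12}$ and Lemma A.2:

$$E\big[\sqrt Q\,I(Q>Q_0)\big]\le2e^{-Q_0/12}Ee^{Q/6}\le2e^{-L}.$$

Thus $\lambda\|(g_2)_U\|_{\rm TV}\le C\Omega e^{-L}$, and (A.5) finishes the proof. □

**PROOF OF THEOREM 3.1.** (i) The case $k=0$ follows from the case $k=1$ after reducing $c_\alpha$, since $\Delta_0\le\Delta_1$ and $L(1+L)\le2L^2$. Let $k\ge1$, and take

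$$\theta=s\mathbf 1,\qquad s=\frac{\varepsilon D^\beta}{C_3r\sqrt d}.$$

Then $\|\theta\|=\varepsilon D^\beta/(C_3r)$. Since $F^{\pm\theta}$ is the distribution of $R(S\pm s\mathbf 1/R)$, we have $F^\theta-F^{-\theta}=\nu_1+\nu_2$, where $\nu_i$ has density

$$x\mapsto E\Big[R^{-d}\int_{-s/R}^{s/R}g_i(x/R-z\mathbf 1)\,dz\Big].$$

Both norms in Lemma A.3 are unchanged by translations and dilations of the measure. Therefore

$$\|\nu_1\|_{\rm TV}\le2sr\,C_3\sqrt d\,D^{-\beta}=2\varepsilon,\qquad\sup_U\|(\nu_2)_U\|_{\rm TV}\le2\varepsilon e^{-L}.$$

Replace each $\nu_i$ by $(\nu_i-\check\nu_i)/2$. This preserves their sum and both bounds. The positive and negative parts $\nu_1^+$ and $\nu_1^-$ are now reflections of each other, and each has mass at most $\varepsilon$. Define the distribution $G$ by

$$\varepsilon G=(1-\varepsilon)\nu_1^-+\big\{\varepsilon-(1-\varepsilon)\nu_1^-(\mathbb R^d)\big\}\delta_0 .$$

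Then $\varepsilon(G-\check G)=-(1-\varepsilon)\nu_1$, so $H-\check H=(1-\varepsilon)\nu_2$. Hence $\Delta_k(H,\check H)\le\varepsilon e^{-L}\le\eta$.

(ii) By equivariance, $B_{k,\eta}$ is the same at every shift of $F$. By (i), $T(H)$ is within $B_{k,\eta}(\varepsilon;T,F)$ of both $T(F)+\theta$ and $T(F)-\theta$. Thus $B_{k,\eta}(\varepsilon;T,F)\ge\|\theta\|$. □

**PROOF OF COROLLARY 3.1.** Apply Theorem 3.1(i) with $\eta=\varepsilon\min\{1,c_\alpha/(Mr)\}$. Then $L=L_M$ and $M\eta\le c_\alpha\varepsilon/r\le\|\theta\|$. The triangle inequality gives $2\|\theta\|\le2B(\varepsilon;T,F)+M\eta$, so $B(\varepsilon;T,F)\ge\|\theta\|/2$. □

**PROOF OF THEOREM 3.2.** Put $\theta=d_1(\varepsilon)d^{1/\alpha-1}\mathbf 1$ and $H=(1-\varepsilon)F^\theta+\varepsilon\delta_0$. By Hölder's inequality, $|u'\theta|\le d_1(\varepsilon)\|u\|_\alpha$ for every $u$. Hence $H_u$ gives mass at most $1/2$ to each of $(-\infty,0)$ and $(0,\infty)$. Its median is unique because $h>0$, so it equals zero. The same is true of its reflection $\check H_u$, and $\sigma(H_u)=\sigma(\check H_u)$. Thus $T(H)=T(\check H)$. This point is within $B(\varepsilon;T,F)$ of both $T(F)\pm\theta$, which gives $B(\varepsilon;T,F)\ge\|\theta\|=d^\beta d_1(\varepsilon)$. □

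### Proof of Theorem 4.1

We construct a bounded odd function that detects a given shift and whose expectation can be recovered stably from projections.

**LEMMA A.4.** *Let $0<\kappa<1/10$. There is $c>0$, depending only on $\kappa$, $\alpha$ and the distribution of $R$, with the following property. For $0\le k\le d$, $\ell\ge1$ and $\theta\in\mathbb R^d$, there is an odd Borel function $\psi$ such that:*

(i) $|\psi|\le1+\kappa$;

(ii) $\big|\int\psi\,d(H-H')\big|\le(13/\kappa)e^{2\ell}\Delta_k(H,H')$ *for all distributions $H$ and $H'$;*

(iii) $\int\psi\,dF^\theta\ge(1-10\kappa)\min\{1,c\|\theta\|D_\ell^{-\beta}\}$, *where* $D_\ell=\max\{1,d/(\ell(k+\ell))\}$.

**PROOF.** For $\theta=0$ take $\psi=0$. Assume that $\theta\ne0$.

*Step 1: reduction to blocks.* Let $1\le m\le d$ be an integer, to be chosen below. Partition the coordinates into $m$ nonempty blocks of size at most $2d/m$. Let $\theta^{(j)}$ agree with $\theta$ on block $j$ and vanish elsewhere. Put $u_j=\theta^{(j)}/\|\theta^{(j)}\|_\alpha$, or take a coordinate vector in that block if $\theta^{(j)}=0$. Set $\mu_j=u_j'\theta\ge0$. Hölder's inequality within each block gives

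$$\|\mu\|\ge(2d/m)^{-\beta}\|\theta\|. \tag{A.6}$$

By stability, under $F^\theta$ the vector $(u_j'x)_{j\le m}$ is distributed as $Y+\mu$, where $Y=R(S_1,\dots,S_m)'$.

*Step 2: a function that detects the shift.* Choose $\rho_0>0$ such that $E(1-\cos\rho Z)\le\kappa$ for $0\le\rho\le\rho_0$. Put

$$\rho_1=\min\{\rho_0,1/\|\mu\|\},\qquad\bar\mu=\mu/\|\mu\|,\qquad w_j=\frac{\pi\sin\bar\mu_j}{2\sum_l\sin^2\bar\mu_l}.$$

Then $w_j\ge0$ and $\|w\|\le\pi/(2\sin1)<2$. For $(1-\kappa)\rho_1\le\rho\le\rho_1$, define

$$\psi_\rho(x)=\sin\Big(\sum_jw_j\sin(\rho u_j'x)\Big),\qquad\tau=\sum_jw_j\sin(\rho\mu_j).$$

Since the sine is increasing and concave on $[0,1]$, we have $\rho\|\mu\|\pi/2\le\tau\le\pi/2$. Write $\sum_jw_j\sin(\rho Y_j+\rho\mu_j)=\Theta_0+\Theta_1$, where

$$\Theta_0=\sum_jw_j\cos(\rho\mu_j)\sin(\rho Y_j),\qquad\Theta_1=\sum_jw_j\sin(\rho\mu_j)\cos(\rho Y_j).$$

We have $|\Theta_1|\le\tau$ and $E|\tau-\Theta_1|\le\kappa\tau$. The distribution of $Y$ is invariant under sign changes of its coordinates, so $E\Theta_0^2\le\|w\|^2E\sin^2(\rho Z)\le8\kappa$. The symmetry $Y\mapsto-Y$ now gives

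$$\int\psi_\rho\,dF^\theta=E(\cos\Theta_0\sin\Theta_1)\ge\sin\tau-\kappa\tau-\frac\tau2E\Theta_0^2\ge\sin\tau-5\kappa\tau .$$

Since $\sin\tau\ge2\tau/\pi\ge\rho\|\mu\|$, it follows that

$$\int\psi_\rho\,dF^\theta\ge(1-8\kappa)\rho\|\mu\|\ge(1-9\kappa)\min\{1,\rho_0\|\mu\|\}. \tag{A.7}$$

Put $\kappa_0=\kappa\min\{1,\rho_0/C_F\}$ and $K=8+4\log(1/\kappa_0)$. We treat two ranges of $k$ separately.

*Step 3: the case $k<K\ell$.* Take $m=\min\{d,\lfloor\ell^2\rfloor\}$. Let $\psi=E\psi_\rho$, where $\rho=\rho_1\{1-\kappa(\omega_1+\omega_2)/2\}$ and $\omega_1,\omega_2$ are independent and uniform on $[0,1]$. Then $\psi$ is odd, is bounded by 1, and satisfies the final bound in (A.7).

Expanding each exponential in a power series gives

$$\exp\Big(i\sum_jw_j\sin y_j\Big)=\prod_j\exp\{w_j(e^{iy_j}-e^{-iy_j})/2\}=\sum_{n\in\mathbb Z^m}\gamma_ne^{in'y},$$

with real coefficients such that $\sum_n|\gamma_n|\le\exp(\sum_jw_j)\le e^{2\sqrt m}\le e^{2\ell}$. Therefore $\psi(x)=\sum_n\gamma_n\,q(\sum_jn_ju_j'x)$, where

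$$q(s)=E\sin(\rho s)=\sin\{(1-\kappa/2)\rho_1s\}\,\mathrm{sinc}^2(\kappa\rho_1s/4)$$

and $\mathrm{sinc}(y)=(\sin y)/y$. The function $\mathrm{sinc}^2$ has integral $\pi$, and its total variation is at most $2\|\mathrm{sinc}\|_2\|\mathrm{sinc}'\|_2=2\pi/\sqrt3<4$. So $q$ has total variation at most $4\pi/\kappa+4\le13/\kappa$. Integration by parts gives

$$\Big|\int q(u'x)\,d(H-H')\Big|\le(13/\kappa)\Delta_0(H,H')$$

for every $u$. Summing over $n$ proves (ii).

*Step 4: the case $k\ge K\ell$.* Take $m=\min\{d,\lfloor k\ell/4\rfloor\}$ and put $y_j(x)=w_j\sin(\rho_1u_j'x)$. Let $I_1,\dots,I_m$ be independent Bernoulli variables with mean $1/\ell$. Set $N=\sum_jI_j$ and

$$\Pi(x)=\prod_j\big\{1+\ell I_j(e^{iy_j(x)}-1)\big\},\qquad\psi(x)=E\big[\operatorname{Im}\Pi(x)\,I(N\le k)\big].$$

The function $\psi$ is odd, and $E\operatorname{Im}\Pi(x)=\psi_{\rho_1}(x)$. Since

$$|1+\ell(e^{iy}-1)|^2=1+2\ell(\ell-1)(1-\cos y)\le1+\ell^2y^2,$$

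we have $|\Pi(x)|\le\bar\Pi=\prod_j(1+\ell^2w_j^2)^{I_j/2}$. Furthermore,

$$E\bar\Pi^2=\prod_j(1+\ell w_j^2)\le e^{4\ell},\qquad P(N>k)\le e^{-k}Ee^N\le e^{2m/\ell-k}\le e^{-k/2}.$$

On $\{N\le k\}$, the function $\Pi$ depends on at most $k$ linear forms. Hence

$$\Big|\int\psi\,d(H-H')\Big|\le2(E\bar\Pi)\Delta_k(H,H')\le2e^{2\ell}\Delta_k(H,H'),$$

which proves (ii). By the Cauchy–Schwarz inequality, $|\psi-\psi_{\rho_1}|\le e^{2\ell-k/4}\le\kappa_0$, which proves (i).

The difference $\psi-\psi_{\rho_1}$ is an odd function of $(u_j'x)_{j\le m}$, so its integral under $F$ is zero. Applying (A.3) in dimension $m$ gives

$$\Big|\int(\psi-\psi_{\rho_1})\,dF^\theta\Big|\le\kappa_0\min\{1,C_F\|\mu\|\}\le\kappa\min\{1,\rho_0\|\mu\|\}.$$

*Step 5: conclusion.* In both cases,

$$\int\psi\,dF^\theta\ge(1-10\kappa)\min\{1,\rho_0\|\mu\|\},\qquad m\ge\frac{\min\{d,\ell(k+\ell)\}}{2K+2}.$$

By (A.6), (iii) holds with $c=\rho_0(4K+4)^{-\beta}$. □

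**PROOF OF THEOREM 4.1.** Equivariance under reflection gives $T_{k,\eta}(F)=0$. Suppose that $\Delta_k(H,F(\varepsilon,G))\le\eta$. Then $e(0,H)\le\varepsilon$. For any $t\in\mathcal C(H)$, there are therefore $\varepsilon'\le\varepsilon+2\eta$, a distribution $F'$ symmetric about $t$, and $G'$ such that

$$\Delta_k\big(F(\varepsilon,G),(1-\varepsilon')F'+\varepsilon'G'\big)\le2\eta .$$

Apply Lemma A.4 with $\theta=-t$ and $\ell=\max\{1,L/4\}$, and integrate $\psi(x-t)$ against these two mixtures. Its integral under $F'$ vanishes. Since $e^{2\ell}\le e^{5/2}\sqrt{\varepsilon/\eta}$ and $\eta\le\varepsilon$, we obtain

$$\begin{aligned}(1-\varepsilon)(1-10\kappa)\min\{1,c\|t\|D_\ell^{-\beta}\}&\le(1+\kappa)(2\varepsilon+2\eta)+(26/\kappa)e^{2\ell}\eta\\&\le2(1+\kappa)\varepsilon+C_\kappa\sqrt{\varepsilon\eta},\end{aligned} \tag{A.8}$$

where $C_\kappa$ depends only on $\kappa$. Because $\varepsilon_0<1/3$, we can choose first $\kappa$ and then $\eta_0$ so that

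$$2(1+\kappa)\varepsilon_0+C_\kappa\sqrt{\eta_0}<(1-\varepsilon_0)(1-10\kappa).$$

The minimum in (A.8) is then less than 1, so $\|t\|\le C\varepsilon D_\ell^\beta$. Also $D_\ell\le16D$, because $\ell\ge L/4$. Thus $\mathcal C(H)$ lies in a ball of radius $C'\varepsilon D^\beta$ about the origin, and so does $T_{k,\eta}(H)$. □

### Proofs for Section 5

**PROOF OF PROPOSITION 5.1.** Every $H$ in the definition of $B_{k,\eta}$ satisfies $\Delta_0(H,F)\le2\varepsilon$. Since $h$ is positive and continuous, for small $\varepsilon$ and all $u\ne0$,

$$|\mathrm{Med}(H_u)|\le C\varepsilon\|u\|_\alpha,\qquad\tfrac12\mathrm{MAD}(Z)\le\frac{\mathrm{MAD}(H_u)}{\|u\|_\alpha}\le2\,\mathrm{MAD}(Z).$$

Hence $O(0,H)\le C\varepsilon$, and every minimizer $t$ of $O(\cdot,H)$ satisfies $u't\le C\varepsilon\|u\|_\alpha$ for all $u$.

A point $t$ of greatest half-space depth under $H$ has depth at least $1/2-2\varepsilon$ under $H$, and so at least $1/2-4\varepsilon$ under $F$. It therefore satisfies the same inequality. In both cases, if $t\neq0$, take $u=t/\|t\|$ and use $\|u\|_\alpha\le d^\beta$. □

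**PROOF OF COROLLARY 5.1.** Take $H$ and $\check H$ from Theorem 3.1(i). Given the same past, the distributions of the next observation under $H$ and $\check H$ differ by at most $\eta$ on every event. Replacing the observations one at a time shows that the distributions of the whole record differ by at most $n\eta\le1/2$ on every event. The events $\{\|\hat\theta-\theta\|<\|\theta\|\}$ and $\{\|\hat\theta+\theta\|<\|\theta\|\}$ are disjoint. The two probabilities of an error of at least $\|\theta\|$ therefore sum to at least $1/2$. □
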